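# GLOBAL CONVERGENCE OF ORDERED-ROTATION BLIND SIGNAL SEPARATION FOR PREWHITENED MIXTURES OF NONZERO-KURTOSIS SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Douglas and Sun showed that the averaged ODE of their ordered-rotation algorithm is locally stable at a separating solution when the numbers of negative- and positive-kurtosis sources are known. This paper proves global convergence of the stochastic algorithm itself. We assume prewhitened mixtures of temporally i.i.d. sources with nonzero kurtoses and finite eighth moments, and gains decaying as $k^{-\alpha}$ with $2/3<\alpha<1$. Bounded trajectories then converge almost surely to a separating solution from almost every initial matrix, and from every nonsingular one if the sources have densities. Unbounded trajectories are improbable for small gains, and a reset rule eliminates them. We also combine two copies of the update to separate the sources without knowing either number and without estimating any output statistic.

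## 1. INTRODUCTION

The task of blind signal separation (BSS) is to recover independent signals from unknown linear mixtures. Since the mixing is unknown, an adaptive separator cannot be expected to start near a solution. Its behavior far from separation therefore matters as much as its local stability.

Published guarantees for kurtosis-based BSS are mainly of two kinds:

- *local analyses*, which linearize an averaged ordinary differential equation (ODE) about a separating solution [1, 3], and
- *global analyses*, which rely on the geometry of a contrast or on a special initialization [4]–[7].

Theorem 4 of Douglas and Sun [1] is of the first kind. Their algorithm, which builds on [2], adapts all outputs simultaneously and needs no normalization or orthogonalization. It must be given the numbers $m$ and $p$ of negative- and positive-kurtosis sources, and [1] leaves open how to remove this requirement. The usual remedy elsewhere is a running estimate of an output statistic [8].

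Among results of the second kind, Delfosse and Loubaton [4] show that the one-output kurtosis contrast has no spurious maxima, and they proceed by deflation. Ge et al. [5] recover sources of a common kurtosis by projected gradient descent with injected noise. Li and Jordan [6] extract one such source without injected noise. Auddy and Yuan [7] treat a batch estimator with a spectral initialization. Recent high-dimensional work on several outputs [9] orthogonalizes after every step.

These results do not cover the algorithm of [1], which does not preserve orthogonality and whose rows can collapse to zero. Nor do the classical nonconvergence theorems [10, 11] settle the question, because the sampling noise can vanish in every unstable direction of a saddle. We know of no published global result for this algorithm.

Under assumptions (A1)–(A2) of Section 2, we prove the following:

1. From almost every initial matrix, the algorithm of [1] almost surely either converges to a separating solution or is unbounded. If the sources have densities, every nonsingular initial matrix has this property.
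2. The probability of an unbounded trajectory is at most a constant times the sum of the squared gains. With a reset rule, separation has probability one.
3. Two copies of the update separate the sources when $m$ and $p$ are unknown. The cost remains $O(n^2)$ per sample for $n$ sources, and no output statistic is estimated.

The sources need not be symmetric, and the step sizes of the rows may have any ratios. The results are asymptotic for fixed $n$; unlike [5]–[7], they do not bound the number of samples needed.

## 2. REVIEW OF ORDERED-ROTATION BSS

We make two assumptions throughout.

**(A1)** The prewhitened input is $v(k)=\Gamma s(k)$, where $\Gamma$ is an unknown $(n\times n)$ orthogonal matrix and $n\ge2$. The vectors $s(k)$ are i.i.d. Their entries are independent, with zero mean, unit variance, finite eighth moment, and kurtosis $\kappa_l=E\{s_l^4\}-3\ne0$. Of these kurtoses, $m$ are negative and $p=n-m$ are positive.

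**(A2)** The gains are $\gamma_k=(k+k_*)^{-\alpha}$, where $k_*\ge1$ and $2/3<\alpha<1$.

Let $W(k)$ have $N\le n$ rows $w_i^T(k)$. Put $y=Wv$ and $f(y)=[y_1^3\ \cdots\ y_N^3]^T$. Choose step sizes $\beta_i<0$ for the first $\hat m$ rows and $\beta_i>0$ for the other $\hat p=N-\hat m$ rows, and let $D_\beta=\mathrm{diag}(\beta_i)$. The update is

$$W(k+1)=W(k)+\gamma_kD_\beta\{G(k)f(y(k))v^T(k)-\mathrm{tri}[y(k)f^T(y(k))]W(k)\}.\tag{1}$$

Here tri retains the lower triangle, including the diagonal. The matrix $G$ is block diagonal. Its first block is the square of the leading $(\hat m\times\hat m)$ block of $\mathrm{tri}[WW^T]$, and its second block is $I$.

For $(\hat m,\hat p)=(m,p)$, this is [1, (51)–(52)] with a decreasing gain. We follow that displayed update, in which $\beta_i$ multiplies all of row $i$. Table 1 of [1] places the step sizes differently.

The rows $c_i^T$ of the combined matrix $C=W\Gamma$ obey $c_i(k+1)=c_i(k)+\gamma_kH_i(C(k),s(k))$, where

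$$H_i=\beta_i\sum_{j\le i}\{G_{ij}Z_j-(c_i^TZ_j)c_j\},\qquad Z_j=(c_j^Ts)^3s.\tag{2}$$

We have $G_{ij}=\sum_{t=j}^i(c_i^Tc_t)(c_t^Tc_j)$ if $\beta_i<0$, and $G_{ij}=\delta_{ij}$ otherwise. Thus $H_i$ is a polynomial in rows $1,\dots,i$ that is odd in $c_i$ and homogeneous of degree four in $s$.

We say that rows $1,\dots,i$ **lock** if $c_j(k)\to\pm e_{l_j}$ for each $j\le i$, where the $l_j$ are distinct and $\beta_j\kappa_{l_j}>0$. When $N=n$, locking of all rows is convergence to a separating solution. We argue one row at a time, as in Sanger's analysis of principal component learning [12]. The letter $K$ denotes a constant that may change from line to line.

## 3. ANALYSIS

### 3.1. The Mean Update

For $c\in\mathbb R^n$, put $r=|c|^2$. Independence gives

$$g(c):=E\{(c^Ts)^3s\}=[\kappa_lc_l^3+3rc_l]_{l=1}^n,\qquad Q:=c^Tg(c)=E\{(c^Ts)^4\}\ge r^2.$$

The averaged ODE is $\dot c_i=\bar H_i(C)$, obtained by replacing $Z_j$ with $g(c_j)$ in (2). Note that $\kappa_l\ge-2$.

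**Lemma 1: Confinement.** *For each $R_0$ there are $R$ and $K$, independent of $k_*$, with the following property. If $\|C(0)\|\le R_0$, then the solution of the averaged ODE stays in $\|C\|\le R$, and the iterates satisfy $P\{\sup_k\|C(k)\|>R\}\le K\sum_k\gamma_k^2$.*

*Proof:* When the earlier rows are bounded, $c_i^T\bar H_i/|\beta_i|$ equals $(1-r)Q+O(r)$ for $\beta_i>0$, and $r(1-r)Q+O(r+r^2)$ for $\beta_i<0$. Both are negative for large $r$. We may therefore choose $R_1,\dots,R_N\ge R_0$ in turn so that $c_i^T\bar H_i<0$ whenever $|c_i|\ge R_i$ and $|c_j|^2\le R_j^2+1$ for $j<i$. This bounds the ODE solution.

Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Put $F(C)=\sum_i\chi(|c_i|^2-R_i^2)$. This function has bounded second derivatives, and $\nabla F\cdot\bar H\le0$ on the bounded set $\{F<1\}$. Until $F$ first reaches 1, its conditional mean increment is thus at most $K\gamma_k^2$. Since $F(C(0))=0$, Markov's inequality for the stopped process gives the claim. □

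Now fix $i$ and hold the earlier rows at locked values. Let $\mathcal E=\{l_1,\dots,l_{i-1}\}$ index the extracted sources, and let $\mathcal U$ index the rest. Write $c=c_i$, $b=|\beta_i|$ and $\sigma=\operatorname{sgn}\beta_i$. Put $\nu=1$ if $\sigma=1$, and $\nu=2$ if $\sigma=-1$. Let $\Pi=\mathrm{diag}(\pi_l)$, where $\pi_l=\kappa_l+3\ge1$ on $\mathcal E$ and $\pi_l=0$ on $\mathcal U$. The ODE of row $i$ becomes $\dot c=h(c)$, with

$$h(c)=\begin{cases}b\{g(c)-Qc-\Pi c\},&\sigma=1,\\ b\{Qc-r^2g(c)-r\Pi c\},&\sigma=-1.\end{cases}\tag{3}$$

In components,

$$\dot c_l=br^{\nu-1}(a_l+\psi)c_l,\qquad a_l=\sigma r^{\nu-1}\kappa_lc_l^2-\pi_l,\tag{4}$$

where $\psi=3r-Q$ for $\sigma=1$ and $\psi=Q/r-3r^2$ for $\sigma=-1$. In both cases,

$$\dot r=2br^{\nu-1}\{(1-r)Q-c^T\Pi c\}.\tag{5}$$

We shall use four consequences.

*Stable points.* Let $l\in\mathcal U$ and $\sigma\kappa_l>0$. Then $\pm e_l$ is an equilibrium with a diagonal Jacobian, whose entries are $-2b(\kappa_l+3)$ and $-b(|\kappa_l|+\pi_{l'})$ for $l'\ne l$. By triangularity, any set of leading rows at locked values is an equilibrium with a Hurwitz Jacobian. This recovers [1, Theorem 4].

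*Behavior near the origin.* There is $\rho>0$ such that, in the box $|c_{\mathcal E}|,|c_{\mathcal U}|\le\rho$,

$$\frac{d}{dt}|c_{\mathcal U}|\ge0,\qquad \frac{d}{dt}|c_{\mathcal E}|\le-\frac b2r^{\nu-1}|c_{\mathcal E}|.\tag{6}$$

Indeed, $a_l+\psi\ge r-O(r^2)$ on $\mathcal U$, and $a_l+\psi\le-1+O(r)$ on $\mathcal E$.

*The extracted subspace.* On the invariant subspace $c_{\mathcal U}=0$, the inequality $3+\max(\kappa_l,0)\le3\pi_l$ gives $Q\le3r\,c^T\Pi c$. Since $r(1-r)\le1/4$, we obtain

$$\dot r\le-\frac b2r^\nu\quad\text{when }c_{\mathcal U}=0.\tag{7}$$

*The unextracted direction.* Put $u=c_{\mathcal U}/|c_{\mathcal U}|$ and $V(u)=\sigma\sum_{l\in\mathcal U}\kappa_lu_l^4$. By (4),

$$\dot u_l=br^{2\nu-2}|c_{\mathcal U}|^2\{\sigma\kappa_lu_l^2-V(u)\}u_l.\tag{8}$$

This is a time-changed gradient ascent on the kurtosis contrast studied in [4]. A critical point has $\sigma\kappa_lu_l^2=V(u)$ on its support. Hence there are finitely many critical points, $V\neq0$ at each, and $\sigma\kappa_l$ has the sign of $V$ throughout the support.

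### 3.2. Averaging Along a Data Record

Divide time into windows $k_q\le k<k_{q+1}$, $q\ge1$, whose gains sum to $\tau_q\in[1,2]$. Let $\mu(s)$ list the monomials of degree four in $s$, and put

$$\omega_q=\gamma_{k_q}+\max_{k_q\le k<k_{q+1}}\Big|\sum_{j=k_q}^k\gamma_j\{\mu(s(j))-E\mu\}\Big|.$$

Doob's inequality gives $E\omega_q\le K\gamma_{k_q}^{1/2}\le Kq^{-\alpha/(2-2\alpha)}$. Because $\alpha>2/3$, there is $\delta\in(0,1)$ such that $\sum_qq^\delta\omega_q<\infty$ almost surely. We call such data records **regular**.

**Lemma 2: Approximation by the Mean Flow.** *Fix a radius $R$.*

*2.1 If $\omega_q$ is small enough, then from any state of norm at most $R$ at time $k_q$, the first $i$ rows stay within $K\omega_q$ of the corresponding ODE solution during window $q$.*

*2.2 Fix a regular record and a trajectory of rows $1,\dots,i-1$ that locks. Let $\Phi_q$ map $c_i(k_q)$ to $c_i(k_{q+1})$, and let $\varphi_t$ be the flow of (3). There are numbers $\epsilon_q$ with $\sum_qq^\delta\epsilon_q<\infty$ such that $\|\Phi_q-\varphi_{\tau_q}\|_{C^1(|c|\le R)}\le K\epsilon_q$ for large $q$. The intermediate iterates also stay within $K\epsilon_q$ of this flow.*

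*Proof:* Let $X$ consist of the first $i$ rows and the derivative of row $i$ with respect to $c_i(k_q)$. Then $X(j+1)=X(j)+\gamma_jB(X(j))\mu(s(j))$ for a polynomial matrix $B$. By Lemma 1, the averaged solutions remain in a compact set for two time units.

Until $X$ leaves a unit neighborhood of this set, its total variation is at most $K\sum_j\gamma_j|s(j)|^4\le K(1+\omega_q)$. Summation by parts then bounds the partial sums of $\gamma_jB(X(j))\{\mu(s(j))-E\mu\}$ by $K\omega_q$. The discretization error is $O(\gamma_{k_q})$. Gronwall's inequality keeps $X$ within $K\omega_q$ of the averaged solution, so no exit occurs. This proves 2.1.

Let $d_q$ be the distance of the earlier rows from their limit at time $k_q$. The Jacobian at that limit is Hurwitz. In a suitable norm, therefore, $d_{q+1}\le\theta d_q+K\omega_q$ for large $q$, with $\theta<1$. Hence $\sum_qq^\delta d_q<\infty$. Smooth dependence on initial conditions now gives 2.2 with $\epsilon_q=\omega_q+d_q$. □

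In the setting of 2.2, we regard a bounded trajectory of row $i$ as an **orbit** $c(t)$ that follows (3) within each window and jumps at its end. Both $\Phi_q$ and $\varphi_{\tau_q}$ fix the origin, so the jump is at most $K\epsilon_q|c|$.

The limit set of a bounded orbit with vanishing jumps is compact and invariant under the flow [13, Theorem 5.7]. Consequently, a smooth function has zero derivative along (3) at its maxima and minima over that set.

We also need to pull null sets back to time zero. For a fixed record, $\det[\partial c_i(k)/\partial c_i(0)]$ is a polynomial in the initial values of rows $1,\dots,i$. It equals 1 at the origin, because (2) has no terms of degree below three in $C$. So for almost every initial value of the earlier rows, it is a nonzero polynomial in $c_i(0)$ for every $k$. We call such values **generic**. For them, preimages of Lebesgue null sets under $c_i(0)\mapsto c_i(k)$ are null.

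### 3.3. Global Behavior of One Row

**Theorem 1: Limits of a Row for a Fixed Record.** *Fix a regular record and generic initial values for which rows $1,\dots,i-1$ lock. For almost every $c_i(0)$ with a bounded trajectory, the following hold.*

*1.1 We have $\liminf|c_{\mathcal U}|>0$, and $u$ converges to a critical point $u^*$ of $V$.*

*1.2 If $V(u^*)>0$, then rows $1,\dots,i$ lock.*

*Proof:* **Step 1: Either $c\to0$ or $\liminf|c_{\mathcal U}|>0$.** By (7) and continuous dependence, there are $T$ and $\rho_1\in(0,\rho)$ such that, late in the orbit, $|c_{\mathcal U}|\le\rho_1$ at one time implies $|c_{\mathcal E}|\le\rho/2$ a time $T$ later.

Suppose that $\limsup|c_{\mathcal U}|>0$, and take $\rho_1$ below this value. A late excursion of $|c_{\mathcal U}|$ below $\rho_1$ begins above $\rho_1/2$. During its first $T$ time units, $|c_{\mathcal U}|$ shrinks by at most a fixed factor, since $|\dot c_l|\le K|c_l|$ and the jumps are small. For the rest of the excursion, (6) keeps the orbit in the box, where $|c_{\mathcal U}|$ loses at most the sum of the remaining jumps. That sum tends to zero, so $\liminf|c_{\mathcal U}|>0$.

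If instead $c_{\mathcal U}\to0$, apply (7) at the maximum of $r$ over the limit set. This gives $c\to0$.

**Step 2: Only a null set of initial rows gives $c\to0$.** Consider such an orbit that never equals zero. By (6), the angle $\vartheta=\arcsin(|c_{\mathcal U}|/|c|)$ is eventually nondecreasing apart from jumps of size $O(\epsilon_q)$, so it converges. If its limit were positive, then $\log|c_{\mathcal U}|$ would be nondecreasing apart from summable jumps, contradicting $c\to0$. Hence $\vartheta\to0$, and in window $q$,

$$\vartheta\le K\sum_{j\ge q}\epsilon_j\le Kq^{-\delta}.$$

It follows that $|c_{\mathcal E}|^2/r\to1$. Moreover, $\log|c_{\mathcal E}|^2$ has summable jumps and derivative at most $-br^{\nu-1}$. Thus $r$ decays exponentially if $\nu=1$, and $r=O(1/q)$ if $\nu=2$. For some integer $L$ and all large $q$, therefore,

$$r^\nu\le Lq^{-2},\qquad |c_{\mathcal U}|\le Lq^{-1/2-\delta}\quad\text{in window }q.\tag{9}$$

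Orbits that reach zero also satisfy (9) eventually.

Let $\Delta$ be the difference of two orbits that satisfy (9) for $q\ge q_0$. By (3), $h(c)$ is $-br^{\nu-1}\Pi c$ plus terms of degree at least $2\nu+1$. On the convex set (9), we thus have $Dh=J_0+O(q^{-1-\delta})$. Only the $(\mathcal E,\mathcal E)$ block of $J_0$ is nonzero, and it equals

$$-b\Pi_{\mathcal E}\quad(\nu=1),\qquad -b\Pi_{\mathcal E}(rI+2c_{\mathcal E}c_{\mathcal E}^T)\quad(\nu=2).$$

The term $J_0$ leaves $\Delta_{\mathcal U}$ unchanged and does not increase $\Delta_{\mathcal E}^T\Pi_{\mathcal E}^{-1}\Delta_{\mathcal E}+|\Delta_{\mathcal U}|^2$. By Lemma 2, the remaining terms and the jumps contribute at most $\eta\sup|\Delta|$ in total, where

$$\eta=K\sum_{q\ge q_0}(q^{-1-\delta}+\epsilon_q).$$

Let $\Delta^0$ be the difference at time $k_{q_0}$. For large $q_0$, we get $\sup|\Delta|\le K|\Delta^0|$. Since $\Delta\to0$, we then get $|\Delta^0_{\mathcal U}|\le K\eta|\Delta^0|\le|\Delta^0|/2$.

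The values of these orbits at time $k_{q_0}$ therefore lie on a Lipschitz graph over the $\mathcal E$ coordinates. This graph is null because $\mathcal U\ne\emptyset$. Pull it back to time zero and take the union over $L$ and $q_0$.

**Step 3: Convergence of $u$.** We may now assume that $\liminf|c_{\mathcal U}|>0$. By (8), $V$ increases at a rate bounded below by a constant times the squared norm of its spherical gradient. Its jumps are summable, so this squared norm is integrable. By Lipschitz continuity along the flow, it tends to zero. Since the critical set is finite and the jumps vanish, $u$ converges. This proves 1.1.

**Step 4: If $V(u^*)>0$, then $c_{\mathcal E}\to0$ and $r\to1$.** Let $\Omega$ be the limit set. By (5) at the maximum of $r$, we have $r\le1$ on $\Omega$.

We claim that $a_l\le0$ on $\Omega$ for $l\in\mathcal E$. For $\sigma=1$, this follows from $a_l=\kappa_lc_l^2-\kappa_l-3$ and $c_l^2\le1$.

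For $\sigma=-1$, all sources in $\mathcal E$ and in the support of $u^*$ have negative kurtosis. Since $a_l=|\kappa_l|rc_l^2-\pi_l$, it suffices to show that $rc_l^2\le1/2$. Put $x=c_l^2/r$. On $\Omega$, we have $Q\le r^2(3-|\kappa_l|x^2)$ and $c^T\Pi c\ge r\pi_lx$. Equations (4) and (5) give

$$\begin{aligned}\frac1{2br}\frac d{dt}\log(rc_l^2)&=a_l+\frac{(2-r)Q-c^T\Pi c}{r}-3r^2\\&\le|\kappa_l|rx\{r-(2-r)x\}+6r(1-r)-\pi_l(1+x)\\&\le6r(1-r)-(1-x+2x^2).\end{aligned}\tag{10}$$

The last line uses $|\kappa_l|\le2$, $\pi_l\ge1$ and $r-(2-r)x\le1-x$.

Suppose that $rc_l^2=r^2x>1/2$, so that $x>1/2$ and $r>1/\sqrt2$.

- If $r\ge4/5$, then $6r(1-r)<1<1-x+2x^2$.
- If $r<4/5$, then $x>25/32$, and $6r(1-r)<1.3<1-x+2x^2$.

In either case (10) is negative. So the maximum of $rc_l^2$ over $\Omega$ is at most $1/2$, which proves the claim.

Wherever $c_l\ne0$ on $\Omega$, with $l\in\mathcal E$, we now have

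$$\frac d{dt}\log\frac{|c_l|}{|c_{\mathcal U}|}=br^{\nu-1}\{a_l-r^{\nu-1}|c_{\mathcal U}|^2V(u^*)\}<0.$$

The maximum of this ratio over $\Omega$ must therefore be zero, so $c_{\mathcal E}=0$ on $\Omega$. Then (5) at the minimum of $r$ gives $r=1$. Hence $c\to u^*$.

**Step 5: Saddles attract only a null set.** This is the cone argument underlying saddle avoidance from random starts (compare [14]), applied to a fixed record. Suppose that $u^*$ has at least two nonzero entries. By (8), every nonzero vector that is orthogonal to $u^*$ and vanishes off its support is an eigenvector of $J=Dh(u^*)$, with eigenvalue $2bV(u^*)>0$.

Split $\mathbb R^n$ into the unstable spectral subspace of $J$ and its spectral complement. In suitable norms and for some $\lambda>0$, $e^{\tau J}$ stretches the first by at least $e^{2\lambda\tau}$ and the second by at most $e^{\lambda\tau}$. On a small ball about $u^*$ and for large $q$, the Lipschitz constant of $\Phi_q-e^{\tau_qJ}$ is as small as desired.

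If the unstable component of the difference of two orbits exceeds the other component, it continues to do so and grows geometrically while both orbits stay in the ball. The orbits that stay in the ball from window $q_0$ onward therefore start that window on a Lipschitz graph of positive codimension. As in Step 2, they come from a null set of initial rows.

The only remaining case is $u^*=\pm e_l$ with $l\in\mathcal U$ and $\sigma\kappa_l>0$. This proves 1.2. □

### 3.4. Escape from Sources of the Wrong Sign

When $V(u^*)<0$, the extracted components need not vanish, and we do not know that $c$ converges. The preceding cone argument is then unavailable, so we use the sampling noise.

**Theorem 2: Instability of Wrong-Sign Mixtures.** *For every initial matrix, the following event has probability zero: rows $1,\dots,i-1$ lock, row $i$ is bounded, $\liminf|c_{\mathcal U}|>0$, and $u$ tends to a critical point $u^*$ with $V(u^*)<0$ and $u_l^*=0$ for some $l\in\mathcal U$.*

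*Proof:* Let $X(k)$ now denote the first $i$ rows. By a countable union, we may fix $l$, $u^*$, the earlier limits and $R$, and suppose that $X(k)$ approaches the compact set

$$\mathcal K=\{\text{earlier rows at their limits},\ u=u^*,\ |c_{\mathcal U}|\ge1/R,\ |c|\le R\}.$$

Put $z'=[c_{1l}\ \cdots\ c_{i-1,l}]^T$ and $z=(z',u_l)$. Extend $u_l$ from a neighborhood of $\mathcal K$ to a smooth function of $X$ with compact support. Entry $l$ of $g(c_j)$ is a polynomial multiple of $c_{jl}$. Near $\mathcal K$, (2) and Taylor's formula therefore give

$$z(k+1)=z(k)+\gamma_kM(X(k))z(k)+\gamma_k\xi(X(k),s(k))+\varrho_ke_i.\tag{11}$$

Here $M$ is smooth and lower triangular. The noise $\xi$ has zero mean, and both it and its $X$-derivative are bounded by $K(1+|s|^4)$. The conditional mean of $|\varrho_k|$ is at most $K\gamma_k^2$.

Three properties hold on $\mathcal K$.

- The leading block of $M$ is constant and Hurwitz, with diagonal entries $-\beta_j\kappa_{l_j}$.
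- By (8), $M_{ii}=-br^{2\nu-2}|c_{\mathcal U}|^2V(u^*)>0$.
- The covariance of $\xi$ is positive definite.

To check the third, note that $y_1,\dots,y_i$ do not involve $s_l$ on $\mathcal K$. There, $\xi$ is $s_l$ times an invertible triangular transform of $(y_1^3,\dots,y_i^3)$. These cubes are linearly independent random variables. Indeed, $y_i^3$ is strictly monotone in an unextracted source on which the others do not depend, and the others are independent and nonconstant.

Choose closed neighborhoods $\mathcal N_1\subset\operatorname{int}\mathcal N_2$ of $\mathcal K$ on which all three properties hold with a uniform margin $\lambda>0$. For the first property, this means contraction in a fixed Lyapunov inner product. It suffices to show that, for each $k_0$, the event $A=\{X(k)\in\mathcal N_1\text{ for all }k\ge k_0\}$ has probability zero. Let $A_k$ be the event that this holds through time $k$.

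**Step 1: On $A$, $z(k)$ is of order $\gamma_k^{1/2}$.** In the Lyapunov norm, $S_k=E\{|z'(k)|^2;A_k\}$ satisfies, for large $k$,

$$S_{k+1}\le(1-2\lambda\gamma_k)S_k+K\gamma_k^2.\tag{12}$$

Since $\alpha<1$, eventually $\gamma_{k+1}\ge(1-\lambda\gamma_k)\gamma_k$. Induction gives $S_k\le K\gamma_k$.

As in [11], we solve for the unstable coordinate in terms of the future. Put $\Lambda_j=\prod_{t=k}^j\{1+\gamma_tM_{ii}(X(t))\}^{-1}$. On $A$, $\Lambda_j\to0$ and $u_l$ is bounded, so

$$u_l(k)=-\sum_{j\ge k}\Lambda_j\Big\{\gamma_j\sum_{t<i}M_{it}(X(j))z_t(j)+\gamma_j\xi_i(X(j),s(j))+\varrho_j\Big\}.$$

Insert the indicator of $A_j$ in term $j$. On $A_j$, we have $\Lambda_j\le\bar\Lambda_j:=\prod_{t=k}^j(1+\lambda\gamma_t)^{-1}$, and $\sum_j\gamma_j\bar\Lambda_j\le1/\lambda$. The first and third series have $L^1$ norms $O(\gamma_k^{1/2})$ and $O(\gamma_k)$. The second is a martingale series with variance $O(\gamma_k)$. Hence

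$$E\{|z(k)|;A\}\le K\gamma_k^{1/2}.\tag{13}$$

**Step 2: The noise spreads $u_l$ beyond this scale.** Fix $L\ge1$ and an integer $T$. Put $k=k_q$ and $k'=k_{q+T}$, and let $q\to\infty$. Then $\gamma_{k'}/\gamma_k\to1$. Condition on a state $X(k)\in\mathcal N_1$ with $|z(k)|\le L\gamma_k^{1/2}$. All estimates below are uniform in this state.

Let $\bar X(j)$ be the ODE solution from $X(k)$ at time $\gamma_k+\dots+\gamma_{j-1}$. By Lemma 2, $\max_{k\le j\le k'}|X(j)-\bar X(j)|\to0$ in probability. If some $\bar X(j)$ lies outside $\mathcal N_2$, the probability that $X$ stays in $\mathcal N_1$ is thus $o(1)$.

Otherwise, define $\tilde z$ from $\tilde z(k)=z(k)$ by (11), with $\bar X$ in place of $X$ and without $\varrho$. Then $E\max_j|\tilde z(j)|\le K_{L,T}\gamma_k^{1/2}$. Stop when $X$ leaves $\mathcal N_1$ or $|X-\bar X|$ exceeds $\varepsilon$. Up to that time, the inequalities of Doob and Gronwall give

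$$E\max_j|z(j)-\tilde z(j)|\le K_{L,T}(\varepsilon\gamma_k^{1/2}+\gamma_k).$$

As $\varepsilon$ is arbitrary, $\gamma_k^{-1/2}\{z(k')-\tilde z(k')\}\to0$ in probability on the event that $X$ stays in $\mathcal N_1$.

The last entry of $\tilde z(k')$ is a constant plus the sum of independent variables

$$\sum_{j=k}^{k'-1}\gamma_j\phi_j^T\xi(\bar X(j),s(j)).$$

The deterministic vectors $\phi_j$ are bounded in terms of $T$. Their last entries are at least 1, because $M$ is triangular and $M_{ii}>0$. The sum therefore has variance at least $\lambda T\gamma_{k'}$. Lindeberg's condition holds since $E|s|^8<\infty$. By the central limit theorem,

$$P\{|\tilde z_i(k')|\le2L\gamma_k^{1/2}\}\le KL/\sqrt T+o(1).$$

Combining this with (13) at times $k$ and $k'$ gives $P(A)\le K/L+KL/\sqrt T$, with $K$ independent of $L$ and $T$. Let $T\to\infty$ and then $L\to\infty$. □

## 4. GLOBALLY CONVERGENT BSS FOR NONZERO-KURTOSIS MIXTURES

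### 4.1. Known Numbers of Sources of Each Sign

We first combine the results of Section 3, without assuming that $\hat m$ and $\hat p$ are correct.

**Theorem 3: Behavior of Successive Rows.** *Assume (A1)–(A2). For Lebesgue-almost every $W(0)$, the following hold almost surely for each $i\le N$ such that $W(k)$ is bounded and rows $1,\dots,i-1$ lock.*

*3.1 If some $l\in\mathcal U$ has $\beta_i\kappa_l>0$, then rows $1,\dots,i$ lock.*

*3.2 Otherwise, $\liminf_k|c_{il}(k)|>0$ for every $l\in\mathcal U$.*

*If the sources have densities, the same holds for every $W(0)$ of rank $N$.*

*Proof:* By Fubini's theorem, the exceptions to Theorems 1 and 2 form a null set of pairs of initial matrix and data record. Outside this set, either $V(u^*)>0$ and the row locks, or $V(u^*)<0$ and $u^*$ has full support in $\mathcal U$. The first case requires an unextracted source with $\beta_i\kappa_l>0$, and the second requires that there be none. This proves 3.1 and 3.2 for almost every $W(0)$.

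Now let the sources have densities and let $W(0)$ have rank $N$. We show that $C(Nn+1)$ has a density. The first part, applied with a shifted $k_*$, then completes the proof.

If $C$ has rank $N$, the entries of $Z=f(Cs)s^T$ are linearly independent polynomials in $s$. To see this, complete $y_1,\dots,y_N$ to linear coordinates $y_1,\dots,y_n$ and note that the monomials $y_i^3y_j$ are distinct. So the values of $Z$ span $\mathbb R^{N\times n}$.

By (2), $Z\mapsto H$ is linear and block triangular, with diagonal blocks $\beta_i(G_{ii}I-c_ic_i^T)$. Here $G_{ii}$ is 1 or $|c_i|^4$. Hence no $H_i$ vanishes identically in $s$. If no row has unit length, the values of $H$ span $\mathbb R^{N\times n}$.

It follows that $|c_i(1)|^2-1$ is a nonzero polynomial in $s(0)$, since its part of degree eight is $\gamma_0^2|H_i|^2$. The polynomial $\det C(1)C^T(1)$ is nonzero at $s(0)=0$. Almost surely, then, $C(1)$ has rank $N$ and no row of unit length.

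Given such a $C(1)$, choose $s^1,\dots,s^{Nn}$ so that the matrices $H(C(1),s^j)$ form a basis. For the inputs $s(j)=t_j^{1/4}s^j$, the matrix $C(Nn+1)$ is a polynomial in $t$ whose Jacobian is invertible at $t=0$, and hence for small positive $t$. The polynomial map from these $Nn$ input vectors to $C(Nn+1)$ thus has full rank somewhere, and therefore almost everywhere. It carries a density to a density. □

To exclude unbounded trajectories, we use an expanding truncation in the manner of [15].

**Reset rule.** Draw $W(0)$ from a fixed density on the unit ball of matrices. Whenever $\|W(k)\|$ exceeds one plus the number of resets so far, replace $W(k)$ by a fresh independent draw. The gain sequence is not restarted.

**Theorem 4: Global Convergence of (1).** *Assume (A1)–(A2), $\hat m\le m$ and $\hat p\le p$. The magnitudes of the $\beta_i$ are arbitrary.*

*4.1 For almost every $W(0)$, almost surely either $W(k)$ is unbounded or all $N$ rows lock. If the sources have densities, this holds for every $W(0)$ of rank $N$.*

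*4.2 If $\|W(0)\|\le R_0$, the probability that $W(k)$ is unbounded is at most $K\sum_k\gamma_k^2=O(k_*^{1-2\alpha})$. The constant $K$ depends only on $R_0$, the $\beta_i$ and the source distribution.*

*4.3 With the reset rule, almost surely there are finitely many resets and all rows lock.*

*In particular, for $(\hat m,\hat p)=(m,p)$, the limit of $W(k)\Gamma$ is a signed permutation matrix.*

*Proof:* If rows $1,\dots,i-1$ lock, the conditions on $\hat m$ and $\hat p$ leave an unextracted source whose kurtosis has the sign of $\beta_i$. Statement 4.1 follows from 3.1 by induction. Statement 4.2 is Lemma 1.

The $j$th reset occurs no earlier than time $j$. Once $j$ is large, Lemma 1 shows that the run following it is the last with conditional probability at least $1/2$. So the number of resets is finite almost surely. Each run starts from a density, independently of the future data, so 4.1 applies to each of the countably many runs. The last run is bounded, which proves 4.3. □

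### 4.2. Unknown Numbers of Sources of Each Sign

Statement 3.2 says that a row with no suitable source left retains a share of *every* source of the opposite sign. This can be detected from the weights alone.

Run two uncoupled copies of (1) on the same input, each with $n-1$ rows. The copy $W^-$ uses only negative step sizes, and the copy $W^+$ uses only positive ones. For $1\le j\le n-1$, define

$$\mathcal D_k(j)=\sum_{i\le j}\{w_i^-(k)^Tw_1^+(k)\}^2+\sum_{i\le n-j}\{w_i^+(k)^Tw_1^-(k)\}^2.\tag{14}$$

Let $j(k)$ minimize $\mathcal D_k$. Form $\widehat W(k)$ from the first $j(k)$ rows of $W^-(k)$ and the first $n-j(k)$ rows of $W^+(k)$.

**Theorem 5: Separation Without Knowledge of $m$ and $p$.** *Assume (A1)–(A2), and let each copy use the reset rule.*

*5.1 If $m,p\ge1$, then almost surely $j(k)=m$ for all large $k$, and $\widehat W(k)\Gamma$ converges to a signed permutation matrix.*

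*5.2 For arbitrary $m$ and $p$, append to $v(k)$ two independent, locally generated i.i.d. signals of zero mean and unit variance, one equiprobable binary and one Laplacian. Apply the procedure in dimension $n+2$. Then delete the two appended columns, along with the row having the largest magnitude in each. The resulting matrix converges almost surely to a separating solution of the original problem.*

*Proof:* Almost surely both copies have a final, bounded run, as in Theorem 4. By 3.1, the first $m$ rows of $W^-$ lock onto the negative-kurtosis sources, and the first $p$ rows of $W^+$ lock onto the positive-kurtosis sources. Thus $\mathcal D_k(m)\to0$.

If $j>m$, then $\mathcal D_k(j)\ge\{w_{m+1}^-(k)^Tw_1^+(k)\}^2$. The row $w_1^+$ converges to the direction of a positive-kurtosis source. By 3.2, the component of $w_{m+1}^-$ along that direction is eventually bounded away from zero. Hence $\liminf_k\mathcal D_k(j)>0$. If $j<m$, the same argument applies to $w_{p+1}^+$ and $w_1^-$. This proves 5.1.

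The enlarged mixture in 5.2 satisfies (A1) with mixing matrix $\mathrm{diag}(\Gamma,I_2)$, and it contains both kurtosis signs. By 5.1, the deleted rows are eventually the two that converge to the appended signals. □

*Remark:* The order-recursive computation of [1] applies to both copies. Starting from $z_0=\zeta_0=0$, and using the old weights in all inner products and sums, compute

$$z_i=z_{i-1}+y_i^3w_i,\qquad \zeta_i=\zeta_{i-1}+(w_i^Tz_i)w_i.$$

A negative row changes by $\gamma_k\beta_i\{(w_i^T\zeta_i)v-y_iz_i\}$, and a positive row changes by $\gamma_k\beta_i\{y_i^3v-y_iz_i\}$. All values of (14) follow from $2n-2$ inner products. The whole procedure therefore needs $O(n^2)$ operations per sample and $O(n^2)$ storage.

## 5. EXAMPLES

Two exact examples show that the restrictions in Theorem 4 on the initial matrix and on the counts cannot simply be dropped.

*Exceptional initial matrices.* Take two equiprobable $\pm1$ sources and an orthogonal $C(0)$ with first row $[1\ \ 1]/\sqrt2$. While this row is proportional to $[1\ \ 1]$, we have $y_1^3(s_1-s_2)=0$ for every sample. By (2), it stays proportional to $[1\ \ 1]$ forever. For discrete sources, "almost every" therefore cannot be replaced by "every orthogonal" initial matrix. The example also shows that sampling noise alone cannot replace Step 5 of Theorem 1.

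*An incorrect count.* Suppose that $\hat m>m$ and $p\ge2$. For the initial matrices covered by Theorem 3, almost surely row $m+1$ of a bounded trajectory retains all $p$ positive-kurtosis sources. A single copy of (1) then fails to separate. This is the failure that (14) detects.

## 6. CONCLUSIONS

Under (A1)–(A2), the local stability result of Douglas and Sun extends to global convergence of their stochastic update. From almost every start, bounded trajectories almost surely separate the sources, and a reset rule ensures boundedness. Two copies of the update remove the need to know how many sources have each kurtosis sign. The analysis does not cover constant gains, temporally dependent sources, or the equivariant algorithm of [1].
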